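# Key-Rank Invariance Revisited

Claude

*Autonomous unpublished manuscript*

### A Short Proof That Only the Temperature Preserves Key Ranks

**Abstract.** Ito, Ueno, and Homma justified their effective perceived information (EPI) by a uniqueness theorem: two strictly positive models rank the key candidates identically if and only if they differ by a temperature. We give a short, self-contained proof. It uses only that the rationals are dense and that a line meets a sphere at most twice. We keep their key-independence assumption and make two implicit conventions explicit: the ranks agree on every attack dataset, and the selection function connects all intermediate values, as the AES S-box output does. The statement is false without either convention. The original proof solves a functional equation and presupposes that one model is an entrywise transform of the other. Ours applies to an arbitrary pair of positive models.

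**Keywords:** Side-channel analysis · Perceived information · Key rank · Temperature scaling

## 1 Introduction

### 1.1 Background

**Effective perceived information.** A profiled side-channel attack (SCA) sorts key candidates by their log-likelihood under a model $r$. Raising $r$ to a power $\beta>0$ and renormalizing leaves this order intact [IUH21], but it can make the cross-entropy (CE) arbitrarily large. Ito, Ueno, and Homma [IUH22] therefore defined EPI by optimizing over $\beta$. Their Theorem 2, which we regard as their main theorem, explains why one parameter is enough: no other change of model preserves the key ranks. The only proof that we know of is theirs. It goes through order automorphisms of a quotient of $\mathbb R^m$ and Cauchy's functional equation.

**Uniqueness of additive scores.** The closest results outside SCA come from decision theory. Gilboa and Schmeidler [GS03] ranked alternatives by sums of scores over past cases. Under a diversity axiom, they showed that the score matrix is unique up to a positive factor and a shift for each case. O'Callaghan [OCa19, Theorem 1] obtained the same uniqueness when no row of the matrix dominates another and no three rows are collinear. In both works, uniqueness is part of an axiomatic representation theorem. For single predictions, Mattei and Loureiro [ML26] showed that temperature scaling is the only accuracy-preserving linear scaler.

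### 1.2 Our contribution

We replace the quotient order, its automorphisms, and the functional equation with one comparison of two ratios (Lemma 1). This lemma alone settles the entrywise conversions treated by the original proof (Corollary 1).

One further paragraph handles arbitrary pairs of positive models (Theorem 1). Here we compare keys in pairs and reconcile the pairs through triples. This plan is taken from [GS03, OCa19], and the idea of Lemma 1 is Eudoxus' criterion for equal ratios (Euclid, *Elements*, Book V, Definition 5). Our observation is that key-independence supplies the nondegeneracy that the plan needs, because the score vectors of different keys have *equal sums* and *equal norms*. The proof invokes no result from these papers or from [IUH21, IUH22].

We also determine which key-independent selection functions make the theorem true, and we give an almost-sure version for noisy leakage. For completeness, we reprove Proposition 3 and Theorem 3 of [IUH22] in a few lines each. Those two proofs use standard methods, for which we claim no novelty.

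### 1.3 Paper organization

Section 2 fixes the setting, and Section 3 examines the original statement and proof. Section 4 contains the new proof, and Section 5 concludes. The appendices give the supplementary results and are not needed for the main theorem.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal K$, $\mathcal T$, and $\mathcal Z=\{0,1\}^{n_z}$ with $n_z\ge1$ be the finite sets of keys, plaintexts, and intermediate values. Let $\mathcal X$ be the set of traces and $g:\mathcal K\times\mathcal T\to\mathcal Z$ the selection function. We write $\log$ for the binary logarithm.

A *model* is a conditional distribution $r(z\mid\boldsymbol x)$ all of whose values are positive. The class $\mathcal R$ of [IUH22] consists of the models for which $\mathrm{CE}(r)=-\mathbb E\log r(Z\mid\boldsymbol X)$ is finite and the values $r(z\mid\boldsymbol X)$, $z\in\mathcal Z$, are almost surely distinct. Our main proof needs only positivity. The temperature conversion is

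$$\mathscr H_\beta[r](z\mid\boldsymbol x)=\frac{r(z\mid\boldsymbol x)^\beta}{\sum_{z'}r(z'\mid\boldsymbol x)^\beta}.$$

### 2.2 Key ranks

An attack dataset is a finite sequence $s_1,\dots,s_m$ in $\mathcal X\times\mathcal T$. For two models $r$ and $r'$, define the scores of a key $k$ by

$$u_k(\boldsymbol x,t)=\log r(g(k,t)\mid\boldsymbol x),\qquad v_k(\boldsymbol x,t)=\log r'(g(k,t)\mid\boldsymbol x).$$

The rank used in [IUH22] is

$$\mathrm{rank}(k,m,r)=\#\Big\{l\in\mathcal K:\ \sum_j u_l(s_j)\ge\sum_j u_k(s_j)\Big\}.$$

One key has a smaller rank than another exactly when its total score is larger. Hence $r$ and $r'$ give the same ranks on a dataset if and only if

$$\operatorname{sgn}\sum_j(u_k-u_l)(s_j)=\operatorname{sgn}\sum_j(v_k-v_l)(s_j)\quad\text{for all }k,l\in\mathcal K.\tag{1}$$

### 2.3 Selection functions

As in [IUH22, Section 2.1], we assume *key-independence* throughout: for uniform $T$, the law of $g(k,T)$ does not depend on $k$. Thus each $z$ occurs equally often in the lists $(g(k,t))_{t\in\mathcal T}$ of all keys. This gives the following property.

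> **(P)** For each $\boldsymbol x$, the vectors $u_k(\boldsymbol x,\cdot)\in\mathbb R^{\mathcal T}$, $k\in\mathcal K$, are permutations of one another. In particular, they have the same coordinate sum and the same Euclidean norm.

Form a graph on $\mathcal Z$ by joining $g(k,t)$ to $g(l,t)$ for all $k,l,t$. We call its connected components the *components of $g$*, and we call $g$ *connected* if there is only one. This holds whenever $k\mapsto g(k,t)$ is onto for some $t$, as it is for $g(k,t)=\mathrm{Sbox}(k\oplus t)$.

## 3 Review of the rank-invariance theorem

### 3.1 Statement

Theorem 2 of [IUH22] concerns an attack dataset and two models $r,r'\in\mathcal R$. It asserts that $\mathrm{rank}(k,m,r)=\mathrm{rank}(k,m,r')$ for all $k$ and $m$ exactly when $r'=\mathscr H_\beta[r]$ for some $\beta>0$. Two conventions are needed for this to be true. Both counterexamples below use the fact that $\mathscr H_\beta$ never changes the most probable label.

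**The dataset must vary.** A single dataset does not constrain $r'$ at a trace that it does not contain. At such a trace, we could exchange the largest and smallest probabilities of $r$ without affecting any rank. We therefore require agreement on every dataset. Appendix A treats almost-sure agreement on a random dataset.

**The selection function must be connected.** Suppose that $g$ has a component $\mathcal C\ne\mathcal Z$, as $g(k,t)=t$ does. Take $r$ independent of $\boldsymbol x$, with distinct values and with its maximum outside $\mathcal C$. Obtain $r'$ by multiplying $r$ on $\mathcal C$ by a sufficiently large constant and renormalizing. Then $r,r'\in\mathcal R$ and $v_k-v_l=u_k-u_l$ for all $k,l$, so all ranks agree. However, $r'$ has its maximum in $\mathcal C$, so it is not of the form $\mathscr H_\beta[r]$.

The assertion thus fails for *every* disconnected $g$, and assuming connectedness loses no valid case.

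### 3.2 Original proof

The original proof identifies vectors of $\mathbb R^m$ that have equal sums, and orders the quotient. It then considers a scalar function $f$ whose entrywise action is an automorphism of this order. A reduction to Cauchy's equation, together with the classification of its monotone solutions, shows that $f$ is affine [IUH22, Definition 4 and Lemma 4]. The result is applied with $-\log r'=f(-\log r)$.

The existence of such an $f$ is not derived from the equality of ranks. It is not immediate, because ranks compare only those vectors that two keys produce on a common dataset. We therefore prove both the entrywise version and the version for arbitrary models.

## 4 Proposed proof

### 4.1 Basic concept

Fix two keys, one observation favoring the first, and one favoring the second. Repeat the two observations in varying proportions. The proportion at which the preferred key changes is the ratio of the two score gaps. Models with the same ranks must agree on this ratio, so their gaps are proportional.

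The factor of proportionality could still depend on the pair of keys. Unequal factors would force three score vectors onto a line, whereas (P) puts them on a sphere.

### 4.2 Comparison of two ratios

The following lemma makes the first idea precise.

**Lemma 1.** *Let $a,b$ be real functions on a set $\mathcal S$, where $a$ either vanishes identically or takes both signs. Suppose that*

1. *$\operatorname{sgn}a(s)=\operatorname{sgn}b(s)$ for all $s$, and*
2. *$\big(na(s)+n'a(s')\big)\big(nb(s)+n'b(s')\big)\ge0$ for all $s,s'$ and all positive integers $n,n'$.*

*Then $b=\beta a$ for some $\beta>0$.*

*Proof.* By Condition 1, $b$ vanishes wherever $a$ does, so we may assume $a\not\equiv0$. Take any $s,s'$ with $a(s)>0>a(s')$. If the positive numbers $-a(s')/a(s)$ and $-b(s')/b(s)$ differed, a fraction $n/n'$ strictly between them would violate Condition 2. Hence $b(s)/a(s)=b(s')/a(s')$. As $s$ and $s'$ vary independently, $b/a$ is a single positive constant on $\{a\neq0\}$. □

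This already covers the conversions considered in the original proof, with no assumption on $g$.

**Corollary 1** (Entrywise conversions)**.** *Let $f:\mathbb R\to\mathbb R$ satisfy*

$$\operatorname{sgn}\sum_j\big(f(y_j)-f(y'_j)\big)=\operatorname{sgn}\sum_j(y_j-y'_j)$$

*for all $m$ and all $\boldsymbol y,\boldsymbol y'\in\mathbb R^m$. If $r'(\cdot\mid\boldsymbol x)$ is proportional to $2^{-f(-\log r(\cdot\mid\boldsymbol x))}$ for every $\boldsymbol x$, then $r'=\mathscr H_\beta[r]$ for some $\beta>0$.*

*Proof.* Apply Lemma 1 on $\mathbb R^2$ to $a(y,y')=y-y'$ and $b(y,y')=f(y)-f(y')$. It gives $f(y)=\beta y+f(0)$, so $r'(\cdot\mid\boldsymbol x)$ is proportional to $r(\cdot\mid\boldsymbol x)^\beta$. □

### 4.3 Arbitrary pairs of models

We now drop any presupposed relation between the two models.

**Theorem 1** (Rank invariance)**.** *Let $g$ be key-independent, and let $r,r'$ be strictly positive models. They give the same ranks on every attack dataset if and only if there is a $\beta>0$ such that, for each $\boldsymbol x$, the ratio $r'(z\mid\boldsymbol x)/r(z\mid\boldsymbol x)^\beta$ is constant on each component of $g$.*

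*In particular, if $g$ is connected, they give the same ranks on every attack dataset if and only if $r'=\mathscr H_\beta[r]$ for some $\beta>0$.*

*Proof.* By the definition of the components, the condition on the ratio says exactly that

$$w_k:=v_k-\beta u_k\ \text{ is the same function for all }k.\tag{2}$$

For connected $g$, it says that $r'(\cdot\mid\boldsymbol x)$ is proportional to $r(\cdot\mid\boldsymbol x)^\beta$, that is, $r'=\mathscr H_\beta[r]$. Clearly (2) implies (1). Conversely, assume (1) for every dataset.

*Two keys.* Fix $k,l$, and put $a=u_k-u_l$ and $b=v_k-v_l$. By (P), $\sum_t a(\boldsymbol x,t)=0$ for every $\boldsymbol x$, so $a$ vanishes identically or takes both signs. Apply (1) to the dataset consisting of $s$ alone, and to the dataset consisting of $n$ copies of $s$ and $n'$ copies of $s'$. This gives the two conditions of Lemma 1. Hence

$$v_k-v_l=\beta_{kl}(u_k-u_l)\quad\text{for some }\beta_{kl}>0.\tag{3}$$

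*Three keys.* If all the $u_k$ coincide, (3) gives (2) with $\beta=1$. Otherwise, choose two keys, named $1$ and $2$, and a trace $\boldsymbol x$ with $u_1(\boldsymbol x,\cdot)\ne u_2(\boldsymbol x,\cdot)$. Set $\beta=\beta_{12}$, so that $w_1=w_2$. For any key $k$, (3) gives

$$(\beta_{k1}-\beta)(u_k-u_1)=w_k-w_1=w_k-w_2=(\beta_{k2}-\beta)(u_k-u_2).$$

If this function were nonzero, $u_1,u_2,u_k$ would be three distinct points on a line. The linear map $u\mapsto u(\boldsymbol x,\cdot)$ separates $u_1$ from $u_2$, so it is injective on that line. We would obtain three distinct collinear points of $\mathbb R^{\mathcal T}$, all of the same norm by (P). But a line meets a sphere at most twice. Hence $w_k=w_1$, which is (2). □

### 4.4 Comparison with the original proof

Table 1 compares the two arguments. Section 4.2 does all the work of the original proof, and Section 4.3 reaches the pairs of models that the original proof leaves untreated.

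**Table 1:** Ingredients of the two proofs.

| | [IUH22] | This paper |
|---|---|---|
| Auxiliary structure | Ordered quotient of $\mathbb R^m$ and its automorphisms | None |
| Source of linearity | Monotone solutions of Cauchy's equation | A fraction between two reals |
| "If" direction | Quoted from [IUH21] | Immediate from (2) |
| Arbitrary $r,r'$ | Entrywise form presupposed | A line and a sphere |

The new proof also identifies the datasets that matter. If the ranks agree on all datasets containing at most two distinct observations, then they agree on every dataset.

## 5 Conclusion

For key-independent, connected selection functions, the temperature is the only change of a positive model that preserves all key ranks on all datasets. We derived this from a comparison of two ratios and from the fact that permuting a vector preserves its sum and norm. For disconnected selection functions the statement fails, and Theorem 1 describes the remaining freedom exactly. Our results do not address the inequality between success rate and EPI conjectured in [IUH22], or conversions that preserve only the success rate.

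## Appendix A: Random attack datasets

The proof of Theorem 1 repeats observations, whereas noisy measurements do not repeat exactly. Nearby observations serve equally well.

**Corollary 2.** *Let $g$ be key-independent and connected, and let $r,r'\in\mathcal R$. Let the attack observations be i.i.d. copies of $(\boldsymbol X,T)$, where $\Pr(T=t\mid\boldsymbol X)>0$ almost surely for each $t$. Then the ranks under $r$ and $r'$ agree almost surely for all $k$ and $m$ if and only if, for some $\beta>0$, $r'(\cdot\mid\boldsymbol X)=\mathscr H_\beta[r](\cdot\mid\boldsymbol X)$ almost surely.*

The condition on $T$ holds, for example, when the trace contains independent additive nondegenerate Gaussian noise.

*Proof.* The "if" direction is as before. For the converse, put

$$\Phi(\boldsymbol x)=\big(\log r(\cdot\mid\boldsymbol x),\ \log r'(\cdot\mid\boldsymbol x)\big)\in\mathbb R^{2|\mathcal Z|}.$$

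Let $\mathcal X_0$ consist of the traces $\boldsymbol x$ at which neither model has tied values and for which $\Phi(\boldsymbol x)$ lies in the support of the law of $\Phi(\boldsymbol X)$. Then $\Pr(\boldsymbol X\in\mathcal X_0)=1$.

Suppose that the two sums in (1) have strictly opposite signs on some dataset $(\boldsymbol x_j,t_j)_{j\le m}$ with traces in $\mathcal X_0$. The signs persist when each $\Phi(\boldsymbol x_j)$ moves within a small open ball $B_j$ around it. The events $\{\Phi(\boldsymbol X_j)\in B_j,\ T_j=t_j\}$ are independent, and each has positive probability by the condition on $T$. The ranks would therefore differ with positive probability, a contradiction.

Thus $a=u_k-u_l$ and $b=v_k-v_l$ satisfy Condition 2 of Lemma 1 on $\mathcal X_0\times\mathcal T$, and $ab\ge0$ there. Both vanish exactly when $g(k,t)=g(l,t)$, so Condition 1 holds as well. The proof of Theorem 1 used (1) only through these two conditions, so it applies with $\mathcal X_0$ in place of $\mathcal X$. □

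## Appendix B: Limits and consistency of the tempered CE

Fix $r\in\mathcal R$. Put $D_z=\log r(z\mid\boldsymbol X)-\log r(Z\mid\boldsymbol X)$ and $\Delta=\max_zD_z$. Since $0\le\Delta\le-\log r(Z\mid\boldsymbol X)$, the variable $\Delta$ is integrable. For $\beta\ge0$, the loss of one observation is

$$\ell(\beta)=-\log\mathscr H_\beta[r](Z\mid\boldsymbol X)=\log\sum_z2^{\beta D_z}.$$

Comparing the sum with its largest term gives the usual log-sum-exp bounds

$$\beta\Delta\le\ell(\beta)\le\beta\Delta+n_z.\tag{4}$$

In particular, $C(\beta):=\mathrm{CE}(\mathscr H_\beta[r])=\mathbb E\,\ell(\beta)$ is finite.

**Proposition 1** ([IUH22, Proposition 3])**.** *For $r\in\mathcal R$, we have $C(\beta)\to n_z$ as $\beta\searrow0$. If $\Pr(Z\ne\arg\max_zr(z\mid\boldsymbol X))>0$, then $C(\beta)\to\infty$ as $\beta\to\infty$.*

*Proof.* As $\beta\searrow0$, we have $\ell(\beta)\to n_z$ pointwise, and $0\le\ell(\beta)\le\Delta+n_z$ for $\beta\le1$. Dominated convergence gives the first limit. Under the extra hypothesis, $\mathbb E\Delta>0$, so (4) gives $C(\beta)\ge\beta\,\mathbb E\Delta\to\infty$. □

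The corresponding limits of the perceived information $H(Z)-C(\beta)$ are $H(Z)-n_z$, which is zero for uniform $Z$, and $-\infty$.

The next statement contains [IUH22, Theorem 3], without its compactness assumption or its additional moment assumption. The proof is the standard convexity argument of [HP11, Lemma 2], in one dimension. Let $L_m$ be the average of $\ell$ over the first $m$ terms of an i.i.d. sequence of copies of $(Z,\boldsymbol X)$.

**Theorem 2.** *Let $r\in\mathcal R$, and let $\mathcal B\subseteq[0,\infty)$ be an interval. Suppose that $\beta_0$ minimizes $C$ on $\mathcal B$ and that, almost surely, $\hat\beta_m$ minimizes $L_m$ on $\mathcal B$ for all large $m$. Then $\hat\beta_m\to\beta_0$ almost surely.*

*Proof.* Differentiating twice shows that $\ell''(\beta)$ is $\ln2$ times the variance of $D_z$ under $z\sim\mathscr H_\beta[r](\cdot\mid\boldsymbol X)$. This variance is almost surely positive, since the $D_z$ are distinct. Thus $L_m$ is convex, $C$ is strictly convex, and $\beta_0$ is the only minimizer of $C$ on $\mathcal B$.

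Fix $\varepsilon>0$. By the strong law of large numbers, almost surely for all large $m$,

$$L_m(\beta)>L_m(\beta_0)\quad\text{for each }\beta\in\{\beta_0-\varepsilon,\ \beta_0+\varepsilon\}\cap\mathcal B.$$

By convexity, $L_m\le L_m(\beta_0)$ on the segment from $\beta_0$ to $\hat\beta_m$, which lies in $\mathcal B$. This segment therefore contains neither of the points $\beta_0\pm\varepsilon$, so $|\hat\beta_m-\beta_0|<\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. □
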